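\documentclass[11pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm,natbib,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\argmin}{\mathop{\arg\min}\limits}
\newcommand{\Rs}{R_{\rm stat}}
\newcommand{\Rp}{R_{\rm poly}}

\begin{document}

\begin{center}
\LARGE The statistical and the computational price of the nuisance function in the high-dimensional partial linear model
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
When the nuisance function is smooth, the sparse linear part of a partial linear model can be estimated as well as if that function were known. We determine what the nuisance function costs in general. For every quadratic (more generally, type 2) smoothness penalty and every position of the design points, we find the minimax rate for the linear part up to a constant factor. Assuming the planted clique conjecture, we also find the best rate available in polynomial time, up to a factor $n^{o(1)}$. It is attained by doubly penalised least squares. The two rates can differ by the square root of the sparsity. In particular, there are H\"older classes over which the oracle rate is attainable, but not in polynomial time.
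\end{abstract}

\section{Introduction}

In the partial linear model $Y=X\beta^0+g^0(Z)+E$, the vector $\beta^0$ is the target and the function $g^0$ is a nuisance. Suppose that there are $n$ observations and that at most $s$ of the $p\ge n$ entries of $\beta^0$ are non-zero. If $g^0$ were known, the Lasso would estimate $\beta^0$ with squared error of order $s\log p/n$, the oracle rate. \citet{MvdG} showed that least squares with an $\ell_1$-penalty on $\beta$ and a quadratic smoothness penalty $J^2(g)$ keeps this rate. They assume that $g^0$ and the coordinates of $\EE[X|Z]$ lie in a $J$-ball of small entropy.

Their result was extended by \citet{Zhu} and \citet{YLC}. The lower bound for $\beta^0$ in the latter paper is the oracle rate itself, obtained by treating $g^0$ as known. \citet{HRZ} gave upper bounds for rough $g^0$. More is known for a single coefficient. \citet{Heck} and \citet{AKK} find optimal linear estimators under a seminorm constraint, \citet{Rob} prove lower bounds slower than the parametric rate for related functionals over H\"older classes, and \citet{Gu} obtain sharp rates for black-box learners. These results leave two questions open. For a given penalty, how much does it cost not to know $g^0$ when the linear part is high-dimensional? And is double penalisation still the right method when this cost is not negligible?

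We answer both questions for every quadratic penalty and every design, and more generally for every penalty of type 2. The penalty and the design enter through a single sequence, a relaxed form of the Kolmogorov widths of the $J$-ball. This sequence determines two rates. The first is the minimax rate. We attain it with a new two-step estimator, which uses the covariates to learn the directions in which $g^0$ can cause bias. The second is attained by the doubly penalised estimator, and under the planted clique conjecture no polynomial-time estimator improves it by a power of $n$. The second rate can be $\sqrt s$ times the first. A nuisance function can therefore be free of charge statistically and expensive computationally.

The use of planted clique for statistical lower bounds goes back to \citet{BR}. Our hard instances contain a sparse principal component with a negative spike. \citet{BB} derived the hardness of that problem from bipartite versions of the conjecture, for sparsity below the sixth root of the sample size. We need all sparsities, and give a direct reduction from the ordinary planted clique problem. Negative spikes were also used by \citet{KKMR} and \citet{BDT} for sparse regression with ill-conditioned designs. Our designs are well conditioned, and the difficulty is due to the nuisance function alone.

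Section \ref{sec:model} describes the model and the conditions. Section \ref{sec:results} states the main results. Section \ref{sec:ex} works out examples, including H\"older classes with random design, and Section \ref{sec:concl} concludes. The proofs are in Section \ref{sec:proofs}.

\section{Notation and model assumptions}\label{sec:model}

\subsection{Notation}

We write $L:=\log p$ and $\|x\|_n^2:=x^\top x/n$. For a matrix, $\|\cdot\|$ is the operator norm. For $u\in\R^p$ put
$$\|u\|_*^2:=\|u\|_2^2+\|u\|_1^2/s .$$
A vector is $k$-sparse if it has at most $k$ non-zero entries. A $2s$-sparse vector satisfies $\|u\|_*^2\le3\|u\|_2^2$.

A \emph{weight matrix} is a non-zero symmetric $n\times n$ matrix $W$ with $0\preceq W\preceq I$. It defines
$$\langle x,y\rangle_W:=x^\top Wy/\tr W,\qquad \|x\|_W^2:=\langle x,x\rangle_W .$$
The letters $c,C$, with or without index, are positive constants depending only on the constant $K$ of Condition \ref{c:design} (and on the smoothness and the dimension in the H\"older example). Those without index may change from line to line.

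\subsection{Model description and motivation}

The design points $z_1,\dots,z_n$ lie in an arbitrary set. They are fixed, or we condition on them, and we identify a function with the vector of its values at these points. The model is
\begin{equation}\label{model}
Y=X\beta^0+g^0+E\in\R^n,\qquad X=h+\tilde X\in\R^{n\times p},
\end{equation}
where $h=\EE[X|Z]$ has columns $h_1,\dots,h_p$. We observe $(X,Y)$.

Smoothness is measured by a seminorm $J$ on a linear subspace $\mathcal G$ of $\R^n$. A seminorm on a function space induces such a $J$, by taking the infimum over all functions with given values at the design points. We call $J$ \emph{quadratic} if $J^2$ is a quadratic form, as for smoothing splines and kernel machines. In a suitable orthonormal basis of $\R^n$ we then have
\begin{equation}\label{axes}
J^2(g)=\sum_{i=1}^n g_i^2/\kappa_i,\qquad \kappa_i\in[0,\infty],
\end{equation}
where $\kappa_i=0$ means that $g_i=0$ on $\mathcal G$.

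\subsection{Estimator and model assumptions}

For a weight matrix $W$, the weighted Lasso is
\begin{equation}\label{wl}
\hat\beta_W:=\argmin_{\beta\in\R^p}\bigl\{\|Y-X\beta\|_W^2+\lambda\|\beta\|_1\bigr\}.
\end{equation}
The doubly penalised estimator of \citet{MvdG} minimises
\begin{equation}\label{dp}
\|Y-X\beta-g\|_n^2+\lambda'\|\beta\|_1+\mu^2J^2(g)
\end{equation}
over $\beta$ and $g$, with $J$ quadratic. Minimising over $g$ first turns \eqref{dp} into \eqref{wl}, with
\begin{equation}\label{Wmu}
W=W_\mu:=\operatorname{diag}\Bigl(\frac{n\mu^2}{n\mu^2+\kappa_i}\Bigr),\qquad \lambda'=\lambda\,\frac{\tr W_\mu}{n},
\end{equation}
in the basis of \eqref{axes}. Conversely, every weighted Lasso arises in this way from some quadratic penalty.

\begin{condition}[Gaussian condition]\label{c:gauss}
$E\sim\NN(0,I)$ is independent of $\tilde X$.
\end{condition}

\begin{condition}[Design condition]\label{c:design}
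The rows $\tilde x_i$ of $\tilde X$ are independent and centred, with a common unknown covariance matrix $\Sigma$. For a constant $K\ge2$ we have $\Sigma\succeq I/K$ and $\EE\exp(\tilde x_iu)\le\exp(K\|u\|_2^2/2)$ for all $u\in\R^p$.
\end{condition}
This takes the place of the boundedness and eigenvalue conditions of \citet{MvdG}. No bound on the eigenvalues of $h^\top h/n$ is needed.

\begin{condition}[$J$ and $h$ condition]\label{c:J}
The vectors $g^0,h_1,\dots,h_p$ lie in the unit ball $\{f\in\mathcal G:J(f)\le1\}$.
\end{condition}
Any other radius can be absorbed into $J$, which may depend on $n$.

\begin{condition}[Sparsity condition]\label{c:sparse}
$\beta^0$ is $s$-sparse, and $p\ge\max(n,s^2,3)$.
\end{condition}
The requirement $p\ge s^2$ is used only in the lower bounds. We denote by $\mathcal P$ the set of all distributions \eqref{model} that satisfy Conditions \ref{c:gauss}--\ref{c:sparse}. The remaining two conditions also concern the lower bounds only.

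\begin{condition}[Type condition]\label{c:type}
For some $T\ge1$, all finite families $f_i\in\mathcal G$ and independent standard normal $\zeta_i$,
$$\EE J^2\Bigl(\sum_i\zeta_if_i\Bigr)\le T^2\sum_iJ^2(f_i).$$
\end{condition}
Every quadratic penalty has $T=1$. The $L_r$-norm of a derivative has $T\le\sqrt r$ for $2\le r<\infty$. A maximum of the absolute values of $n^{O(1)}$ linear functionals has $T=O(\sqrt{\log n})$. This covers Lipschitz functions on any metric space.

We say that an estimator or a test runs in \emph{polynomial time} if it is computed by randomised Boolean circuits of polynomial size, from data rounded to polynomially many binary digits. The circuits may depend in any way on $J$ and on the design points.

\begin{condition}[Planted clique conjecture]\label{c:pc}
Let $\epsilon>0$, $q\to\infty$ along any sequence, and $k\le q^{1/2-\epsilon}$. Consider testing the random graph $G(q,1/2)$ against the same graph with a clique added on $k$ uniformly chosen vertices. For every polynomial-time test, the sum of the two error probabilities eventually exceeds $2/3$.
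\end{condition}
This is the usual conjecture in its version for circuits. It is unproved, and we say explicitly where it is used.

\section{Results}\label{sec:results}

For $N=1,\dots,n$ define
\begin{equation}\label{t}
t(N):=\min_{W:\ \tr W=N}\ \sup_{J(f)\le1}\|f\|_W^2\ \in[0,\infty],
\end{equation}
where the minimum is over weight matrices. Put $t(N):=\infty$ for $N>n$. The minimum is attained by lower semicontinuity, and rescaling $W$ shows that $t$ is non-decreasing. One may read $t(N)$ as the mean square of the nuisance that is left when we keep $N$ residual degrees of freedom. Now set
\begin{align*}
A&:=1\wedge\min_N\Bigl\{\sqrt{sL/N}+s\,t(N)\Bigr\},\\
\Rs&:=\min_N\Bigl\{\frac{sL}{N}+A\,t(N)\Bigr\},\\
\Rp&:=\min_N\Bigl\{\frac{sL}{N}+\min\bigl(t(N),\,s\,t^2(N)\bigr)\Bigr\}.
\end{align*}

\begin{remark}\label{r:t}
With $W$ restricted to projections, \eqref{t} would be $d_{n-N}^2/N$, where $d_k$ is the Euclidean Kolmogorov $k$-width of the unit ball. The relaxation to weight matrices is the one used for widths by \citet{VVYZ}. For a quadratic penalty,
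$$N\,t(N)=\inf\Bigl\{x>0:\ \sum_i\min(1,x/\kappa_i)\ge N\Bigr\}.$$
Indeed, $\sup_{J(f)\le1} f^\top Wf\le x$ forces $W_{ii}\le\min(1,x/\kappa_i)$, and for diagonal $W$ this is also sufficient.
\end{remark}

\begin{theorem}[The minimax rate]\label{th:stat}
There are constants $c,C$ and a universal $p_0$ such that the following holds whenever $\Rs\le c$.

(a) The two-step estimator $\check\beta$ defined below satisfies
$$\sup_{\mathcal P}\PP\bigl(\|\check\beta-\beta^0\|_2^2>C\Rs\bigr)\le3/p .$$
(b) Under Condition \ref{c:type} and for $p\ge p_0$, every estimator $\hat\beta$ satisfies
$$\sup_{\mathcal P}\PP\bigl(\|\hat\beta-\beta^0\|_2^2\ge(10\,T)^{-4}\Rs\bigr)\ge1/2 .$$
\end{theorem}

\begin{theorem}[The doubly penalised estimator]\label{th:lasso}
There are constants $c,C,C_1$ such that the following holds whenever $\Rp\le c$. Let $N$ attain the minimum in $\Rp$, let $W$ attain $t(N)$, and take $\lambda=C_1\sqrt{6\Rp/s}$. Then
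$$\sup_{\mathcal P}\PP\bigl(\|\hat\beta_W-\beta^0\|_*^2>C\Rp\bigr)\le1/p .$$
If $J$ is quadratic, the same bound holds for the estimator \eqref{dp} with $\lambda'$ as in \eqref{Wmu} and $\mu^2=(N/n)\max\bigl(\Rp,\sqrt{\Rp/s}\bigr)$.
\end{theorem}

\begin{theorem}[Optimality in polynomial time]\label{th:comp}
Assume Conditions \ref{c:type} and \ref{c:pc}. Consider any sequence of problems with $n\to\infty$, $p\le n^{O(1)}$, $T\le n^{o(1)}$ and $\Rp\le1/2$. For every $\epsilon>0$, every polynomial-time estimator $\hat\beta$ and all large $n$,
$$\sup_{\mathcal P}\PP\bigl(\|\hat\beta-\beta^0\|_2^2\ge n^{-\epsilon}\Rp\bigr)\ge1/2 .$$
\end{theorem}

\textbf{The two-step estimator.} The constants $c_1,C_2,C_3$ are fixed in Lemma \ref{l:two}. If $A\ge c_1$, the two rates have the same order and we let $\check\beta$ be the estimator of Theorem \ref{th:lasso}. Otherwise, let $N_0$ attain the minimum in $\Rs$, and let $N_1$ be the smaller of $N_0$ and a minimiser in $A$. Let $W_0,W_1$ attain $t_0:=t(N_0)$ and $t_1:=t(N_1)$. Split the noise in the usual way, by drawing $E'\sim\NN(0,I)$ and putting $Y^\pm:=Y\pm E'$.

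\emph{Step 1.} Put $Q(u):=\|Xu\|_{W_0}^2-\|Xu\|_{W_1}^2$. Let $\mathcal C$ be the set of $s$-sparse $\beta$ with
\begin{equation}\label{C}
\langle Xu,Y^+-X\beta\rangle_{W_0}^2\le4t_0\,Q(u)+C_2\Rs\|u\|_*^2\qquad\text{for all }u\in\R^p .
\end{equation}
Go through the rational points of $\mathcal C$ in a fixed order, and keep a point if its Euclidean distance from each point kept so far exceeds $C_3\sqrt{\Rs}$. Call the resulting list $\mathcal D$.

\emph{Step 2.} Let $\check\beta$ minimise $\|Y^--X\beta\|_{W_1}^2$ over $\mathcal D$. If $\mathcal D$ is empty or infinite, put $\check\beta:=0$.

\begin{remark}
In direction $u$, the nuisance shifts the score by $\langle hu,g^0\rangle_{W_0}$, which is at most $\sqrt{t_0}\|hu\|_{W_0}$. The weighted Lasso guards against the largest possible value of $\|hu\|_{W_0}$ in all directions at once. But this norm can be large only in few directions, and these show up as excess variance $Q(u)$ of the covariates. The number $A$ is the resolution at which they can be seen. Step 1 uses many degrees of freedom and settles all other directions. The list that remains is so short that the few, nearly unbiased, degrees of freedom of $W_1$ suffice to choose from it. Finding the directions of excess variance is a sparse principal component problem, which explains Theorem \ref{th:comp}.
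\end{remark}

\textbf{Asymptotics.} By Lemma \ref{l:rates} we always have
$$\tfrac23\Rs\le\Rp\le\sqrt s\,\Rs .$$
Let $T$ be bounded and $sL/n\to0$. The oracle rate $sL/n$ is attainable if and only if
$$t(N)=O\bigl(sL/(nA)\bigr)\quad\text{for some }N\asymp n .$$
It is attained by double penalisation if
$$t(N)=O\bigl(\max(\sqrt{L/n},\,sL/n)\bigr)\quad\text{for some }N\asymp n .$$
In the setting of Theorem \ref{th:comp}, and up to factors $n^{o(1)}$ in $N$ and $t(N)$, the second condition is necessary for every polynomial-time method. It holds, for instance, if the unit ball is within $\|\cdot\|_n$-distance $n^{-1/4}$ of a subspace of dimension $n/2$.

\textbf{Discussion on the constants.} The constants in Theorems \ref{th:stat} and \ref{th:lasso} do not depend on $n$, $p$, $s$, the penalty or the design. For quadratic penalties the two bounds in Theorem \ref{th:stat} therefore match up to a factor depending on $K$ only. Both estimators are tuned with knowledge of $s$ and $K$. Both lower bounds use only Gaussian $\tilde X$ with $I/2\preceq\Sigma\preceq I$.

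\section{Examples}\label{sec:ex}

\begin{example}[Bounded kernels]
Let $J$ be quadratic with $\max_i|g(z_i)|\le MJ(g)$. This follows from the penalty condition of \citet{MvdG} once the squared $L_2$-norm is added to $J^2$. The kernel matrix has diagonal entries at most $M^2$, so $\sum_i\kappa_i\le nM^2$. At least half of the $\kappa_i$ are then at most $2M^2$, whence $t(\lceil n/2\rceil)\le4M^2/n$. Both rates are of order $sL/n$ as soon as $M^4\le nL$. No entropy condition is involved.
\end{example}

\begin{example}[Many controls]
Let $\mathcal G$ be the span of $n-N^*$ linearly independent control variables, and let $J(g)=\|g\|_n/w$. This bounds the explanatory power of the controls, as in \citet{LM}. By Remark \ref{r:t}, $t(N)=0$ for $N\le N^*$ and $w^2/2\le t(N)\le w^2$ for $2N^*\le N\le n$. Take $s\ge9$ with $s^{5/2}L\le n$, and put $N^*=\lceil n/\sqrt s\rceil$ and $w^4=L/N^*$. Then $sw^2\le1$ and $A\le\sqrt{sL/N^*}$. Taking $N=n$ in $\Rs$, and treating $N\le 2N^*$ and $N>2N^*$ separately in $\Rp$, we find
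$$\Rs\asymp\frac{s\log p}{n},\qquad \Rp\asymp\frac{s^{3/2}\log p}{n}.$$
The minimax rate is the oracle rate, and the factor $\sqrt s$ between the two rates is attained.
\end{example}

The gap does not come from conditioning on the design. Let now $z_1,\dots,z_n$ be independent and uniform on $[0,1]^d$, independent of $(\tilde X,E)$. Let $g^0,h_1,\dots,h_p$ be fixed functions in the unit ball of the H\"older space $C^\alpha([0,1]^d)$. Conditions \ref{c:gauss}, \ref{c:design} and \ref{c:sparse} remain in force. Put $m:=\alpha/d$, $s=\lceil n^\sigma\rceil$ with $0<\sigma<1$, $p\le n^{O(1)}$, and
$$r_1:=\min\Bigl\{1,\ \max\Bigl(\frac{8m}{4m+1},\frac{4m+\sigma}{2m+1}\Bigr)\Bigr\},\qquad
r_2:=\frac{8m}{4m+1}+\frac{2m\sigma}{(2m+1)(4m+1)} .$$
We say that an estimator \emph{has rate} $\gamma_n$ if $\|\hat\beta-\beta^0\|_2^2=O_{\PP}(\gamma_n)$ uniformly over this model.

\begin{theorem}[H\"older classes with random design]\label{th:holder}\mbox{}

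(a) Under Condition \ref{c:pc}, no polynomial-time estimator has rate $sn^{-r}$ with $r>r_1$.

(b) If $\alpha\le1$ or $r_1=1$, a polynomial-time weighted Lasso has rate $sLn^{-r_1}$.

(c) Let $\alpha\le1$, $m<1/4$ and $\sigma<\min\{4m/(2m+1),1-2m\}$. Then $\min(1,r_2)>r_1$, and the two-step estimator has rate $sn^{-\min(1,r_2)+o(1)}$. If $r_2>1$, it has rate $sL/n$.
\end{theorem}

Thus, under the conjecture, the oracle rate is attainable in polynomial time if and only if $m\ge1/4$ or $\sigma\ge1-2m$. The entropy condition of \citet{MvdG} asks for $m>1/2$. For $d=4$, $\alpha=0.9$ and $s=\lceil n^{1/3}\rceil$ we have $r_2>1$ and $r_1=18/19$. The oracle rate is then attainable, but not in polynomial time.

\section{Conclusions}\label{sec:concl}

The cost of the nuisance function is determined by how much of it survives in $N$ residual degrees of freedom. Under the planted clique conjecture, doubly penalised least squares is essentially the best feasible method for every quadratic penalty and every design. The weight $\mu$ has to be chosen for the sake of $\beta^0$ and not of $g^0$, in line with the need for undersmoothing noticed by \citet{Rice}. With unlimited computation one can do better, by a factor of up to $\sqrt s$ and no more.

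We have not treated $h$ rougher than $g^0$, lower bounds for penalties such as total variation whose type constant is large, or data-driven tuning. We also do not claim that the exponent in Theorem \ref{th:holder}(c) is optimal when $r_2<1$, since the functions there may not depend on the design.

\section{Proofs}\label{sec:proofs}

\subsection{Sketch of proofs}

We first prove the upper bounds on an event $\mathcal T$ (Lemmas \ref{l:lasso} and \ref{l:two}), and then show that $\mathcal T$ has large probability (Lemma \ref{l:T}). The main point is a bound on the length of the list $\mathcal D$. For the lower bounds we pass to the dual of \eqref{t}. It shows that the unit ball contains white noise of variance about $t(N)$ on a subspace of codimension less than $N$ (Lemma \ref{l:dual}). We put such noise into both $h$ and $g^0$, in a way that removes all information on $\beta^0$ from this subspace. The other directions are handled by Fano's inequality for Theorem \ref{th:stat}, and are simulated from a graph for Theorem \ref{th:comp} (Lemma \ref{l:red}).

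\subsection{Technical tools}

We use two published inequalities.

\emph{Hanson--Wright inequality} \citep{RV}. Let $x\in\R^n$ have independent centred entries with $\EE e^{\theta x_i}\le e^{K\theta^2/2}$ for all $\theta$. A weight matrix $W$ of trace $N$ has operator norm at most $1$ and squared Frobenius norm at most $N$. The inequality therefore gives
$$\PP\bigl(\bigl|\|x\|_W^2-\EE\|x\|_W^2\bigr|>\eta\bigr)\le2\exp\bigl(-cN\min(\eta,\eta^2)\bigr).$$

\emph{Dual Sudakov inequality} \citep[Section 3.3]{LT}. Let $|\cdot|$ be a seminorm on $\R^n$ and $\zeta\sim\NN(0,I)$. The Euclidean ball of radius $r$ can be covered by at most $2\exp\bigl(Cr^2(\EE|\zeta|)^2/\eta^2\bigr)$ balls of $|\cdot|$-radius $\eta$.

\begin{lemma}\label{l:rates}
We have $\frac23\Rs\le\Rp\le\min(\sqrt s,1/A)\,\Rs$. If $\Rs\le1$, then $A^2/(3s)\le\Rs\le A^2$.
\end{lemma}

\begin{proof}
Let $t=t(N)$. If $st\ge1$, then $At\le t=\min(t,st^2)$. Otherwise
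$$At\le t\sqrt{sL/N}+st^2\le L/(2N)+\tfrac32\min(t,st^2).$$
This gives $\Rs\le\frac32\Rp$. The bound $\Rp\le\Rs/A$ is immediate, and for $A=1$ it implies $\Rp\le\sqrt s\Rs$.

Let $A<1$ and write $A=x+y$, with $x=\sqrt{sL/N}$ and $y=st(N)$ at a minimiser. Then $\Rs\le x^2+Ay\le A^2$ and $\Rp\le x^2+y^2\le A^2$. Let $N_0$ attain $\Rs$ and put $t_0=t(N_0)$. If $t_0\le A/\sqrt s$, then $st_0^2\le\sqrt sAt_0$. Otherwise $\Rs\ge A^2/\sqrt s$. In both cases $\Rp\le\sqrt s\Rs$.

Finally, for any value of $A$ we have $A\le\sqrt{sL/N_0}+st_0$. Hence $A^2\le A\sqrt{\Rs}+s\Rs$, and so $A^2\le(1+2s)\Rs$.
\end{proof}

\subsection{The upper bounds assuming empirical process conditions}

Let $W$ be a weight matrix, let $t\ge\sup_{J(f)\le1}\|f\|_W^2$, and put $\delta:=\sqrt{sL/\tr W}$. Let $\mathcal T(W,t)$ be the event that, for all $u\in\R^p$,
\begin{align}
\bigl|\|Xu\|_W^2-u^\top\Sigma u-\|hu\|_W^2\bigr|&\le\tfrac12\|hu\|_W^2+C_0(\delta+t)\|u\|_*^2,\label{T1}\\
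|\langle\tilde Xu,g^0\rangle_W|&\le C_0\,\delta\sqrt t\,\|u\|_1/\sqrt s,\label{T2}\\
|\langle Xu,E\rangle_W|&\le C_0\,\delta\,\|u\|_1/\sqrt s.\label{T3}
\end{align}
The constant $C_0$ is fixed in Lemma \ref{l:T}. Condition \ref{c:J} gives
\begin{equation}\label{hg}
\|g^0\|_W\le\sqrt t,\qquad\|hu\|_W\le\sqrt t\,\|u\|_1 .
\end{equation}

\begin{lemma}\label{l:lasso}
Let $\delta^2+\min(t,st^2)\le\rho^2\le c$ and $\lambda=C_1\rho/\sqrt s$, with $C_1:=4(2C_0+1)$. Then $\|\hat\beta_W-\beta^0\|_*\le C\rho$ on $\mathcal T(W,t)$.
\end{lemma}

\begin{proof}
Either $t\le\rho/\sqrt s$ or $t\le\rho^2$. In both cases $\delta+t\le2\rho$, and by \eqref{hg}
$$|\langle hu,g^0\rangle_W|\le\rho\|u\|_1/\sqrt s+\rho\|hu\|_W .$$
Together with \eqref{T2} and \eqref{T3} this gives
\begin{equation}\label{noise}
2|\langle Xu,g^0+E\rangle_W|\le\tfrac\lambda2\|u\|_1+\tfrac12\|hu\|_W^2+2\rho^2 .
\end{equation}
We localise by convexity, as \citet{MvdG} do. Suppose that $\|\hat\beta_W-\beta^0\|_*>M\rho$, and let $u$ be the positive multiple of $\hat\beta_W-\beta^0$ with $\|u\|_*=M\rho$. The criterion in \eqref{wl} is no larger at $\beta^0+u$ than at $\beta^0$. Also $\|\beta^0\|_1-\|\beta^0+u\|_1\le2\sqrt s\|u\|_2-\|u\|_1$. Hence
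$$\|Xu\|_W^2+\lambda\|u\|_1\le2\langle Xu,g^0+E\rangle_W+2\lambda\sqrt s\|u\|_2 .$$
Insert \eqref{T1} and \eqref{noise}, and put $x=\|u\|_2/\rho$ and $y=\|u\|_1/(\rho\sqrt s)$. We get
$$x^2/K+C_1y/2\le2+2C_1x+2C_0\rho M^2 .$$
The set of $x,y\ge0$ with $x^2/K+C_1y/2\le3+2C_1x$ is bounded. Choose $M$ such that $x^2+y^2<M^2$ on this set, and then $c$ such that $2C_0\sqrt cM^2\le1$. This contradicts $x^2+y^2=M^2$.
\end{proof}

In the next lemma, \eqref{T3} is understood with $E^+$ in place of $E$, where $E^\pm:=E\pm E'$. The vectors $E^+$ and $E^-$ are $\NN(0,2I)$, and $X,E^+,E^-$ are independent.

\begin{lemma}\label{l:two}
The constants $c_1\le1$, $C_2$ and $C_3$ can be chosen so that the following holds for $A<c_1$. On $\mathcal T(W_0,t_0)\cap\mathcal T(W_1,t_1)$, outside an event of probability at most $1/p$, we have $\|\check\beta-\beta^0\|_2^2\le C\Rs$.
\end{lemma}

\begin{proof}
Put $\rho^2=\Rs$ and $\delta_i=\sqrt{sL/N_i}$. By Lemma \ref{l:rates}, the choice of $N_0,N_1$ and the monotonicity of $t$,
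\begin{equation}\label{facts}
\delta_0\le\rho\le A,\quad\ \delta_1\le A,\quad\ st_1\le A,\quad\ t_1\le t_0\le\frac{\rho^2}{A}\le A,\quad\ \frac{L}{N_1}\le\frac{A^2}{s}\le3\rho^2 .
\end{equation}
In particular $\|hu\|_{W_1}^2\le A\|u\|_*^2$ by \eqref{hg}. The matrix $\Sigma$ cancels in $Q(u)$, so \eqref{T1} gives, for all $u$,
\begin{equation}\label{Q}
\tfrac12\|hu\|_{W_0}^2-CA\|u\|_*^2\le Q(u)\le\tfrac32\|hu\|_{W_0}^2+CA\|u\|_*^2 .
\end{equation}
If $c_1$ is small enough, \eqref{T1} also gives, for $2s$-sparse $u$,
\begin{equation}\label{RE}
\|Xu\|_{W_i}^2\ge\|u\|_2^2/(2K)\quad(i=0,1),\qquad\|Xu\|_{W_1}^2\le2K\|u\|_2^2 .
\end{equation}

\emph{The set $\mathcal C$ contains $\beta^0$.} By \eqref{T2}--\eqref{hg},
$$|\langle Xu,Y^+-X\beta^0\rangle_{W_0}|\le\sqrt{t_0}\|hu\|_{W_0}+2C_0\rho\|u\|_* .$$
By \eqref{Q} and $At_0\le\rho^2$, the square of the right side is at most $4t_0Q(u)+C\rho^2\|u\|_*^2$. Take $C_2$ strictly larger than this $C$. Then $\mathcal C$ contains $\beta^0$ and all $s$-sparse vectors close enough to it.

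\emph{The list is short.} Put $H=W_0^{1/2}h/\sqrt{N_0}$. Then $\|Hu\|_2=\|hu\|_{W_0}$, and the columns of $H$ have length at most $\sqrt{t_0}$. Let $\beta\in\mathcal C$. Apply \eqref{C} to $\beta$ and to $\beta^0$, and use the upper bound in \eqref{Q}:
$$|\langle Xu,X(\beta-\beta^0)\rangle_{W_0}|\le5\sqrt{t_0}\|Hu\|_2+C\rho\|u\|_*\qquad\text{for all }u .$$
By the Hahn--Banach theorem, a linear functional dominated by a sum of two seminorms is a sum of two functionals, each dominated by one of them. So there is $\gamma_\beta\in\R^n$ with $\|\gamma_\beta\|_2\le5\sqrt{t_0}$ and
\begin{equation}\label{HB}
|\langle Xu,X(\beta-\beta^0)\rangle_{W_0}-\gamma_\beta^\top Hu|\le C\rho\|u\|_*\qquad\text{for all }u .
\end{equation}
Apply the dual Sudakov inequality to $|x|=\|H^\top x\|_\infty$, for which $(\EE|\zeta|)^2\le2t_0\log(2p)$. The ball of radius $5\sqrt{t_0}$ is covered by balls of $|\cdot|$-radius $\rho/\sqrt s$, and by \eqref{facts} their number is at most
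\begin{equation}\label{count}
2\exp\bigl(Ct_0^2sL/\rho^2\bigr)\le2\exp\bigl(C\rho^2sL/A^2\bigr)\le2\exp(CN_1\rho^2).
\end{equation}
Suppose that $\gamma_\beta$ and $\gamma_{\beta'}$ lie in the same ball. Use \eqref{HB} for $\beta$ and for $\beta'$, with $u=\beta-\beta'$, and subtract:
$$\|Xu\|_{W_0}^2\le2\rho\|u\|_1/\sqrt s+C\rho\|u\|_*\le C\rho\|u\|_2 .$$
By \eqref{RE} this implies $\|\beta-\beta'\|_2\le C_3\rho$, which defines $C_3$. Each ball thus accounts for at most one point of $\mathcal D$, and $|\mathcal D|$ is bounded by \eqref{count}. Since $\beta^0$ is a limit of rational points of $\mathcal C$, a point $\beta^*\in\mathcal D$ nearest to $\beta^0$ satisfies $\|\beta^*-\beta^0\|_2\le C_3\rho$.

\emph{The choice from the list.} The list $\mathcal D$ and the point $\beta^*$ are functions of $(X,Y^+)$. Given $(X,Y^+)$, the variable $\langle Xu,E^-\rangle_{W_1}$ is centred normal with variance at most $2\|Xu\|_{W_1}^2/N_1$. So outside an event of probability $1/p$, for all $u\in\mathcal D-\beta^*$,
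$$\langle Xu,E^-\rangle_{W_1}\le2\|Xu\|_{W_1}\sqrt{(\log|\mathcal D|+L)/N_1}\le C\rho\|u\|_2 ,$$
where we used \eqref{facts}, \eqref{RE} and \eqref{count}. Moreover, by \eqref{T2}, \eqref{hg} and \eqref{facts},
$$|\langle Xu,g^0\rangle_{W_1}|\le\bigl(\sqrt{At_1}+C_0\delta_1\sqrt{t_1}\bigr)\|u\|_*\le C\rho\|u\|_2 .$$
For $u=\check\beta-\beta^*$, the definition of $\check\beta$ now gives
$$\frac{\|u\|_2^2}{2K}\le\|Xu\|_{W_1}^2\le2\bigl\langle Xu,\,X(\beta^0-\beta^*)+g^0+E^-\bigr\rangle_{W_1}\le C\rho\|u\|_2 .$$
Hence $\|\check\beta-\beta^0\|_2\le C\rho$.
\end{proof}

\subsection{The set $\mathcal T(W,t)$}

\begin{lemma}\label{l:T}
There is a constant $C_0$ such that $\PP(\mathcal T(W,t))\ge1-1/p$ whenever $\delta\le1$ and $t\le1$. The same holds with $E^+$ in place of $E$.
\end{lemma}

\begin{proof}
Put $N=\tr W$ and fix a unit vector $u$. The Hanson--Wright inequality applies to $\tilde Xu$, and $\EE\|\tilde Xu\|_W^2=u^\top\Sigma u$. For fixed $f\in\R^n$, the variable $\langle f,\tilde Xu\rangle_W$ is sub-Gaussian with variance proxy $K\|Wf\|_2^2/N^2\le K\|f\|_W^2/N$.

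For each set $S$ of at most $2s$ indices, take $1/4$-nets of the unit sphere of $\R^S$ and of the $\|\cdot\|_W$-unit ball of $\operatorname{span}\{h_j:j\in S\}$. There are at most $e^{CsL}$ pairs of net points in total. By a union bound, with probability at least $1-1/(3p)$, all $2s$-sparse $u$ satisfy
$$\bigl|\|\tilde Xu\|_W^2-u^\top\Sigma u\bigr|\le C\delta\|u\|_2^2,\qquad|\langle hu,\tilde Xu\rangle_W|\le C\delta\|hu\|_W\|u\|_2 .$$
For a suitable $C_4$, the two quadratic forms
$$q_\pm(u):=\tfrac12\|hu\|_W^2+C_4\delta\|u\|_2^2\pm\bigl(\|Xu\|_W^2-u^\top\Sigma u-\|hu\|_W^2\bigr)$$
are then non-negative on $2s$-sparse vectors. Adding them shows that $q_\pm({\rm e}_j)\le t+2C_4\delta$ for every coordinate vector ${\rm e}_j$.

We pass to all $u\neq0$ by Maurey's sampling argument, as in \citet{Oli}. Let $v$ be the average of $2s$ independent vectors, each equal to $\|u\|_1\operatorname{sign}(u_j){\rm e}_j$ with probability $|u_j|/\|u\|_1$. Then
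$$0\le\EE q_\pm(v)\le\frac{2s-1}{2s}\,q_\pm(u)+\frac{\|u\|_1^2}{2s}(t+2C_4\delta).$$
So $q_\pm(u)\ge-(t+2C_4\delta)\|u\|_1^2/s$, which gives \eqref{T1}.

With probability at least $1-1/(3p)$, we have $|\langle\tilde X{\rm e}_j,g^0\rangle_W|\le C\sqrt{tL/N}$ for all $j$. This gives \eqref{T2}. Finally, \eqref{T1} implies $\|X{\rm e}_j\|_W\le C$. Given such an $X$, each $\langle X{\rm e}_j,E\rangle_W$ is centred normal with variance at most $C/N$. A third union bound gives \eqref{T3}, after enlarging $C_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lasso}]
The first claim follows from Lemmas \ref{l:lasso} and \ref{l:T} with $\rho^2=6\Rp$. For the second, put $\tau=\max(\Rp,\sqrt{\Rp/s})$. Then $\min(\tau,s\tau^2)=\Rp$, so $\tau\ge t(N)$. With $x=n\mu^2=N\tau$, Remark \ref{r:t} gives
$$\tr W_\mu\ge\tfrac12\sum_i\min(1,x/\kappa_i)\ge N/2 .$$
Also $f^\top W_\mu f\le xJ^2(f)$. We may therefore take $t=2\tau$ for $W_\mu$, and then $\delta^2+\min(t,st^2)\le6\Rp$. The same two lemmas apply.
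\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stat}(a)]
If $A\ge c_1$, then $\Rp\le\Rs/c_1$ and Theorem \ref{th:lasso} applies. Otherwise combine Lemmas \ref{l:two} and \ref{l:T}.
\end{proof}

\subsection{The minimax lower bound}

We write $P_U$ for the orthogonal projection onto a subspace $U$.

\begin{lemma}\label{l:dual}
Assume Condition \ref{c:type} and let $0<t<t(N)$. There is a subspace $U\subseteq\mathcal G$, of codimension less than $N$ in $\R^n$, with the following property. For every subspace $U'\subseteq U$ and $\xi\sim\NN(0,P_{U'})$, we have $\EE J^2(\xi)\le T^2/t$.
\end{lemma}

\begin{proof}
For $N>n$ take $U=\{0\}$. Otherwise let $\mathcal M$ be the convex hull of $\{ff^\top:J(f)\le1\}$. The weight matrices of trace $N$ form a compact convex set, so the minimax theorem \citep{Sion} gives
$$Nt(N)=\min_W\sup_{M\in\mathcal M}\tr(WM)=\sup_{M\in\mathcal M}\min_W\tr(WM).$$
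Hence some finite convex combination $M=\sum_i\pi_if_if_i^\top$ has $\tr(WM)>Nt$ for all such $W$. In particular, the sum of its $N$ smallest eigenvalues exceeds $Nt$. So the span $U$ of its eigenvectors with eigenvalue above $t$ has codimension less than $N$.

The vector $\sum_i\sqrt{\pi_i}\zeta_if_i$ has law $\NN(0,M)$. Since $M\succeq tP_{U'}$, it has the same law as $\sqrt t\,\xi+\xi'$, with $\xi'\in\mathcal G$ centred and independent of $\xi$. Jensen's inequality and Condition \ref{c:type} give $t\,\EE J^2(\xi)\le T^2$.
\end{proof}

Both lower bounds use Gaussian $\tilde X$ and parameters of the form
\begin{equation}\label{family}
v=1_S/\sqrt{|S|},\qquad\beta^0=-ab\,v,\qquad\Sigma=I-a^2vv^\top,\qquad h=a\,\xi v^\top ,
\end{equation}
where $1_S\in\R^p$ is the indicator of a set $S$, $a^2\le1/2$, and $\xi\in\R^n$ is drawn independently of $(\tilde X,E)$.

\begin{proof}[Proof of Theorem \ref{th:stat}(b)]
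Put $R=\Rs$, so that $R\le A^2$. The definitions of $A$ and $R$ give
$$t\bigl(\lceil4sL/A^2\rceil\bigr)\ge\frac{A}{2s},\qquad t\bigl(\lceil2sL/R\rceil\bigr)\ge\frac{R}{2A}.$$
Apply Lemma \ref{l:dual} at these two values of $N$, with $t=A/(3s)$ and $t=R/(3A)$. Call the first subspace $U_1$ and the intersection of the two $U_0$. Then
$$\operatorname{codim}U_1\le4sL/A^2,\qquad\operatorname{codim}U_0\le6sL/R .$$
Let $\epsilon=1/50$, $a^2=\epsilon A/T^2$ and $b^2=\epsilon R/(AT^2)$. For $|S|=s$, take \eqref{family} with $\xi\sim\NN(0,P_{U_1})$ and $g^0=bP_{U_0}\xi$. Every non-zero column of $h$ equals $a\xi/\sqrt s$. Both $\EE J^2(a\xi/\sqrt s)$ and $\EE J^2(g^0)$ are at most $3\epsilon$. So Condition \ref{c:J} holds with probability at least $1-6\epsilon$.

Let $\PP_S$ be the law of $(X,Y)$ after integrating out $\xi$. Pass to an orthonormal basis of $\R^n$ adapted to $U_0\subseteq U_1$. The rows $(x,y)$ of the data are then independent centred Gaussian vectors, of three kinds.
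\begin{itemize}
\item In $U_0$, we have $x\sim\NN(0,I)$, $\operatorname{Cov}(x,y)=-abv+abv=0$ and $\operatorname{Var}(y)=1+b^2(1-a^2)$. This law does not depend on $S$.
\item In $U_1\cap U_0^\perp$, we have $x\sim\NN(0,I)$ and $y|x\sim\NN(-ab\,v^\top x,1)$.
\item In $U_1^\perp$, we have $x\sim\NN(0,\Sigma)$ and $y|x\sim\NN(-ab\,v^\top x,1)$.
\end{itemize}
Let $\PP_*$ be the law in which the rows of the last two kinds are replaced by standard normal ones. Since $-a^2-\log(1-a^2)\le a^4$, the Kullback--Leibler divergence satisfies
$${\rm KL}(\PP_S,\PP_*)\le\tfrac12a^4\operatorname{codim}U_1+\tfrac12a^2b^2\operatorname{codim}U_0\le5\epsilon^2sL .$$

Take $s$ disjoint blocks of $r=\lfloor p/s\rfloor\ge\sqrt p-1$ indices, and let $S$ contain one index from each block. At most $2^sr^{s/2}$ of these $r^s$ sets differ from a given one in at most $s/2$ blocks. For $p\ge p_0$, a greedy choice therefore gives at least $(r/4)^{s/2}\ge e^{sL/5}$ sets whose vectors $v$ are at mutual distance more than $1$.

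Let $S$ be uniform among these sets. By Fano's inequality, $\|\hat\beta-\beta^0\|_2\le ab/2$ has probability at most $25\epsilon^2+4/L$. So under some member of $\mathcal P$, the squared error exceeds $a^2b^2/4=(10T)^{-4}R$ with probability at least $1-25\epsilon^2-4/L-6\epsilon\ge1/2$.
\end{proof}

\subsection{The lower bound in polynomial time}

\begin{lemma}\label{l:red}
Assume Condition \ref{c:pc} and fix $0<\epsilon<1/2$. Along a sequence $n\to\infty$, let $n^{2\epsilon}\le s\le n$, $\max(n,s^2)\le p\le n^{O(1)}$ and $0<R\le1$. Let $B$ be an $n\times n$ covariance matrix with
$$\|B-I\|\le n^{o(1)},\qquad N:=\operatorname{rank}(B-I)\le n^{o(1)}s/R .$$
Put
$$q=s^2,\quad k=\lceil sn^{-\epsilon}\rceil,\quad\tau=\max\bigl(R,\sqrt{R/s}\bigr),\quad a^2=n^{-2\epsilon}R/\tau,\quad b^2=n^{-2\epsilon}\tau .$$
Draw $S$ uniformly among the $k$-subsets of $\{1,\dots,q\}$, draw $\xi\sim\NN(0,B)$ independently, and generate $(X,Y)$ from \eqref{family} with $g^0=b\xi$. Then every polynomial-time estimator satisfies, for all large $n$,
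$$\PP\bigl(\|\hat\beta-\beta^0\|_2^2>n^{-4\epsilon}R/20\bigr)\ge3/5 .$$
Moreover, $g^0$ and all $h_j$ are of the form $\theta\xi$ with $\theta^2\le n^{-\epsilon}\tau$.
\end{lemma}

\begin{proof}
The last claim follows from $a^2/k\le n^{-\epsilon}R/(s\tau)$ and $\tau^2\ge R/s$. Since $\tau\le1$ and $R/\tau=\min(1,\sqrt{sR})$, we also have
\begin{equation}\label{small}
\max(a^2,b^2)\le n^{-2\epsilon},\qquad\frac{a^4(N+q)}{k^2}+\frac{a^2b^2N}{k}\le n^{-2\epsilon+o(1)} .
\end{equation}
Consider a graph on $q+2$ vertices with a planted clique of size $k+2$. Suppose for the moment that we are given a uniformly random pair $(o,o')$ of distinct clique vertices. Label the other vertices $1,\dots,q$. The rest $S$ of the clique is then a uniform $k$-subset. We simulate $(X,Y)$ from the graph, without knowing $S$.

\emph{Step 1: a Gaussian matrix.} This step uses the rejection kernel and the cloning device of \citet{MW} and \citet{BBH}. Let $\nu_0=1/\log n$, and let $Q_1$ be $\NN(\nu_0,1)$ conditioned on $(-\infty,1/(2\nu_0)]$. For large $n$ its density with respect to $\NN(0,1)$ is at most $2$. So $Q_0:=2\NN(0,1)-Q_1$ is a probability measure, and both $Q_0$ and $Q_1$ can be sampled by rejection.

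Replace each edge by a draw from $Q_1$ and each non-edge by a draw from $Q_0$. A pair not contained in the clique yields exactly $\NN(0,1)$. A pair in the clique yields $\NN(\nu_0,1)$, up to an error $e^{-c\log^2n}$ in total variation. From each value $x$ form the two values $(x\pm\zeta)/\sqrt2$, with a fresh standard normal $\zeta$. For Gaussian $x$ they are independent.

Build a $(q+1)\times q$ matrix $M$ as follows. The two values of the pair $\{j,l\}$ go to $M_{jl}$ and $M_{lj}$. One value of $\{j,o\}$ goes to $M_{jj}$, and one value of $\{j,o'\}$ goes to $M_{q+1,j}$. Given $S$, and up to $o(1)$ in total variation,
$$M=\nu\binom{1_S}{1}1_S^\top+G,\qquad\nu=\nu_0/\sqrt2,$$
where $G$ has independent standard normal entries. Here and in Step 3 we regard $1_S$ and $v$ as vectors in $\R^q$.

\emph{Step 2: the target law.} Work in an eigenbasis of $B$, with eigenvalues $1+\chi_i$. Given $S$, the rows $(x_i,y_i)$ of the data are independent centred Gaussian vectors with
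$$\operatorname{Cov}(x_i)=I+\chi_ia^2vv^\top,\qquad\operatorname{Cov}(x_i,y_i)=\psi_iv,\qquad\psi_i:=\chi_iab(1-a^2).$$
The variance $\sigma_i^2$ of $y_i$ is at least $1$ and does not depend on $S$. Therefore
$$x_i\,|\,y_i\sim\NN(\ell_iv,\ I+\eta_ivv^\top),\qquad\ell_i:=\psi_iy_i/\sigma_i^2,\qquad\eta_i:=\chi_ia^2-\psi_i^2/\sigma_i^2 .$$
We have $\EE\ell_i^2\le n^{o(1)}a^2b^2$ and $|\eta_i|\le n^{o(1)}a^2=o(1)$. Put $\theta_i=\sqrt{1+2\eta_i}-1$, so that $|\theta_i|\le2|\eta_i|$. For all but $N$ indices, $\ell_i=\theta_i=0$.

\emph{Step 3: the simulation.} Draw the $y_i$ from their law. Draw independent $n\times q$ matrices $V$ and $\Xi$ with standard normal entries. Form the $n\times(q+1)$ matrix
$$F=\Bigl(\frac{\operatorname{diag}(\theta)V}{\nu k},\ \frac{\sqrt2\,\ell}{\nu\sqrt k}\Bigr).$$
An $N\times q$ standard normal matrix has expected squared operator norm at most $C(N+q)$. So $\EE\|F\|^2\to0$ by \eqref{small}. If $\|F\|>1/2$ we give up, which has probability $o(1)$. Otherwise the first $q$ columns of $X$ are taken to be
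$$\frac{V+FM+(I-FF^\top)^{1/2}\Xi}{\sqrt2}=\frac{V+\operatorname{diag}(\theta)Vvv^\top+\Xi'}{\sqrt2}+\ell v^\top ,$$
where $\Xi':=FG+(I-FF^\top)^{1/2}\Xi$. Completing the noise in this way is a device of \citet{BB}. Here it is applied to a random $F$ built from the matrix $V$ that is also added to the output.

Given $(V,Y)$ with $\|F\|\le1/2$, the columns of $\Xi'$ are independent $\NN(0,I)$. Up to $o(1)$ in total variation, we may thus treat $\Xi'$ as a standard normal matrix independent of $(V,Y)$. Given $Y$, the rows of the output are then independent and Gaussian. Row $i$ has mean $\ell_iv$ and covariance
$$\tfrac12\bigl((I+\theta_ivv^\top)^2+I\bigr)=I+\eta_ivv^\top .$$
Append $p-q$ standard normal columns and return to the original basis. Given $S$, the result has the law of $(X,Y)$ up to $o(1)$ in total variation.

The eigenbasis and the scalar parameters are built into the circuit. The simulation uses polynomially many arithmetic operations and normal draws, and one square root of a well-conditioned matrix. For any fixed $D$ it can be carried out in polynomial time with error $2^{-n^D}$, outside an event of probability $o(1)$. Every entry of $(X,Y)$ has a density bounded by $1$. So for large $D$, the rounded data read by the estimator are unchanged with probability $1-o(1)$.

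\emph{Step 4: the test.} Suppose that the lemma fails. Then, along a subsequence, $\|\hat\beta-\beta^0\|_2^2\le a^2b^2/20$ with probability at least $2/5$. Given a graph, run the simulation and the estimator for every ordered pair $(o,o')$ of vertices. Each time, let $\hat S$ consist of the $k$ indices $j\le q$ with the largest $|\hat\beta_j|$. Declare that there is a clique if some $\hat S$ has edge density at least $3/4$.

Without a planted clique, Hoeffding's inequality bounds the probability that any $k$-set is so dense by $(q+2)^ke^{-k(k-1)/16}$. This tends to $0$, because $k\ge n^\epsilon$.

With a planted clique, consider a random pair of clique vertices. Match each $j\in S\setminus\hat S$ with its own $j'\in\hat S\setminus S$. Since $|\hat\beta_{j'}|\ge|\hat\beta_j|$, these two indices contribute at least $(\beta_j^0)^2/2=a^2b^2/(2k)$ to the squared error. So with probability at least $2/5-o(1)$ we have $|S\setminus\hat S|\le k/10$. In that case $\hat S$ has density at least $0.81-o(1)$.

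The sum of the error probabilities is at most $3/5+o(1)$. The test has size $n^{O(1)}=q^{O(1)}$, and $k+2\le(q+2)^{1/2-\epsilon/4}$ for large $n$. This contradicts Condition \ref{c:pc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:comp}]
Put $R=\Rp$. It is enough to prove the bound $n^{-5\epsilon}R$ for every $0<\epsilon<1/2$. For those $n$ with $s<n^{2\epsilon}$, Lemma \ref{l:rates} gives $n^{-\epsilon}R\le\Rs\le1$. The claim then follows from Theorem \ref{th:stat}(b), whose proof used only $\Rs\le1$.

For the other $n$ we have $n^{2\epsilon}\le s\le n$, because $R\ge sL/n$. Let $N=\lceil2sL/R\rceil$. Then $\min(t(N),st^2(N))\ge R/2$, so $t(N)\ge\tau/2$ with $\tau$ as in Lemma \ref{l:red}. Take $U$ from Lemma \ref{l:dual} with $t=\tau/3$, and apply Lemma \ref{l:red} with $B=P_U$. Condition \ref{c:J} can fail only if $n^{-\epsilon}\tau J^2(\xi)>1$, which has probability at most $3T^2n^{-\epsilon}=o(1)$. So for some $(S,\xi)$ that gives a member of $\mathcal P$, the squared error exceeds $n^{-4\epsilon}R/20$ with probability at least $3/5-o(1)$.
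\end{proof}

\subsection{Random design}

\begin{proof}[Proof of Theorem \ref{th:holder}]
(a) If $r_1=1$, apply Theorem \ref{th:stat}(b) with $\mathcal G=\{0\}$. Let now $r_1<1$. Put $R=sn^{-r_1}$, which is at most $1$ for large $n$, and define $\omega$ by $\omega^d=n^{r_1-2}$. The inequalities $r_1(4m+1)\ge8m$ and $r_1(2m+1)\ge4m+\sigma$ give
$$\tau=\max\bigl(R,\sqrt{R/s}\bigr)\le2\omega^{2\alpha}.$$
We use random local perturbations, as in \citet{Rob}, arranged to have constant variance. Take a smooth compactly supported $\phi$ with $\sum_{l\in\mathbb Z^d}\phi^2(\cdot-l)=1$, and put
$$\xi(z)=\sum_{l\in\mathbb Z^d}\zeta_l\,\phi(z/\omega-l)$$
with independent standard normal $\zeta_l$. With probability $1-o(1)$, its $C^\alpha$-norm on $[0,1]^d$ is at most $C\omega^{-\alpha}\sqrt{\log n}$.

Given the design, the covariance matrix $B$ of $(\xi(z_i))_i$ has unit diagonal. Its other entries are at most $1$ in absolute value, and vanish unless the two points are neighbours, that is, within distance $C\omega$. The expected number of points with a neighbour is at most $Cn^2\omega^d=Cs/R$. The number of neighbours of a point is dominated by a binomial variable of mean $Cn\omega^d=o(1)$. So with probability $1-o(1)$ the design satisfies
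$$\operatorname{rank}(B-I)\le(s/R)\log n,\qquad\|B-I\|\le\log n .$$
Fix $0<\epsilon<\sigma/2$. Lemma \ref{l:red} applies to every sequence of such designs, with the design built into the circuit. Its conclusion therefore holds uniformly over them. The functions $g^0=b\xi$ and $h_j=av_j\xi$ do not depend on the design, and their $C^\alpha$-norms are at most $Cn^{-\epsilon/2}\sqrt{\log n}\le1$ with probability $1-o(1)$. Average over the design. For some admissible $(S,\xi)$, the squared error exceeds $n^{-4\epsilon}R/20$ with probability at least $1/2$. Since $\epsilon$ can be arbitrarily small, (a) follows.

(b) Let $r_1=1$, that is, $m\ge1/4$ or $\sigma\ge1-2m$. Piecewise polynomials on a regular grid give a space of dimension at most $n/2$ that approximates the H\"older ball uniformly within $Cn^{-m}$. Let $W$ project onto the orthogonal complement of its restriction to the design. Then $\tr W\ge n/2$ and we may take $t=Cn^{-2m}$, so that $\min(t,st^2)\le Cs/n$. Lemmas \ref{l:lasso} and \ref{l:T} give the rate $sL/n$.

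Let now $\alpha\le1$. For $N\to\infty$ with $N\le cn$, we claim that with probability $1-o(1)$
\begin{equation}\label{pairs}
t(N)\le C(N/n^2)^{2m}.
\end{equation}
Divide $[0,1]^d$ into $D\ge n$ equal cubes. The number of cubes with at least two design points has mean at least $cn^2/D$. Its variance is at most its mean, because multinomial counts are negatively associated. For a suitable $D\asymp n^2/N$, there are thus $N$ such cubes with probability $1-o(1)$. Take one pair $(i,i')$ in each, and let $W=\frac12\sum({\rm e}_i-{\rm e}_{i'})({\rm e}_i-{\rm e}_{i'})^\top$. This is a projection of rank $N$, and $\|f\|_W^2\le CD^{-2m}$ on the H\"older ball. This proves \eqref{pairs}. The corresponding estimator is a pairwise difference Lasso of the kind studied by \citet{HRZ}.

If $r_1<1$, take $N=\lceil n^{r_1}\rceil$ and $t=C(N/n^2)^{2m}$. Then $\min(t,st^2)\le Csn^{-r_1}$, and Lemmas \ref{l:lasso} and \ref{l:T} give (b).

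(c) Put $\vartheta=(4m-(2m+1)\sigma)/(4m+1)>0$. Then $r_2=(4m+\sigma+\vartheta)/(2m+1)$. So $r_2$ exceeds both terms of the maximum in $r_1$, and both terms are less than $1$. Using \eqref{pairs} with $N=\lceil n^{(8m-\sigma)/(4m+1)}\rceil$ gives $A\le C\sqrt L\,n^{-\vartheta}$. Using it with $N=\lfloor cn^r\rfloor$, where $r=\min(1,r_2)$, gives
$$\Rs\le CsLn^{-r}+C\sqrt L\,n^{-\vartheta-2m(2-r)}\le CsLn^{-r},$$
because $r(2m+1)\le4m+\sigma+\vartheta$. Now apply Theorem \ref{th:stat}(a) conditionally on the design.
\end{proof}

\end{document}
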